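\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\KL}{\mathsf{KL}}
\DeclareMathOperator{\TV}{\mathsf{TV}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Adaptive Scalar Guidance Is Universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifier-free guidance offers one control: a scalar weight multiplying a direction that is fixed by the model. A constant weight does not even produce the tilted distribution that motivated the method, and known corrections add particles or a new vector field. We show that the scalar suffices once it may react to the sample. For data with a smooth positive density on a compact connected manifold of any dimension, and for a generic smooth positive classifier, the laws that the guided reverse SDE can output are exactly those that are absolutely continuous with respect to the conditional law. This is the set that unrestricted vector drifts reach. In particular, a single guided trajectory can sample the tilted distribution exactly. The proof uses guidance to magnify the sampler's own noise, one coordinate at a time. A five-dimensional Gaussian example shows that genericity cannot be dropped. We also prove that matching the output to a target has no spurious stationary points among bounded positive weights, and that the usual path-space control objective has a strict gap between scalar and vector controls.
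\end{abstract}

\section{Introduction}

A diffusion model generates data by running a noising process backward in time \citep{song}. To strengthen a condition $c$, guidance \citep{dhariwal,ho} adds the term $w\nabla\log p_t(c|x)$ to the conditional score. The model determines the direction of this term, and the user chooses the number $w$.

The intended output is the tilted distribution, proportional to $p(x|c)p(c|x)^w$. Constant guidance misses it, already for Gaussian data \citep{bradley,chidambaram}. \citet{azangulov} proposed to treat the weight as a stochastic control that depends on the current sample. They proved that bounded positive weights keep the output in the conditional support, and they pointed out that a scalar is a much simpler object to learn than a direction.

This raises the question of what is lost by controlling only a scalar. On a $d$-dimensional data manifold, the control acts in one direction out of $d$ at each point. One might expect the tilted distribution, and most other targets, to be out of reach. We prove that for a generic classifier no target is lost.

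\subsection{Related Works}

For general data, existing results describe properties of a given guidance rule. Nonnegative guidance lowers the mean of $1/p(c|x)$ \citep{azangulov,lijiao}. Preservation of the support is studied by \citet{azangulov} and \citet{cao}, and \citet{jiang} express the law of the guided ODE through a path integral. The survey of \citet[Problem IV.1]{mirafzali} asks how the distance to the tilted distribution depends on the schedule. We show that, for weights that also depend on the sample, the smallest distance is generically zero.

Many methods adapt or optimize the weight \citep{koulischer,galashov,chen,nevo}. Closest to our question, \citet{nevo} show that a guided flow has the correct law \emph{if} its field is weakly equivalent to the exact one, and they minimize a residual of that condition. We know of no earlier theorem showing that a scalar weight can reach a prescribed general target. Methods with such guarantees use resampling \citep{skreta} or a vector drift \citep{daipra,domingo}.

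In control theory, \citet{duprez} prove local controllability to trajectories for the Fokker--Planck equation with fewer control components than dimensions. Their control directions are constant, and their hypothesis is a rank condition on the reference drift. Our result is global and uses a different mechanism. Conjugating by a fast control flow to isolate a dominant eigendirection is an idea from deterministic geometric control \citep{jk}. We apply it to the noise, in the normal form of \citet{takens}.

\subsection{Our Contributions}

First, we determine the set of laws that adaptive scalar guidance can sample (Theorem~\ref{thm:main}). Every law with a density relative to $p(\cdot|c)$ is sampled exactly by some adapted weight. It is also approximated in total variation using smooth, compactly supported weights $w(t,x)$. The hypothesis holds for an open dense set of classifiers on every compact connected manifold (Proposition~\ref{prop:generic}). Without it, the conclusion can fail even for a strongly log-concave classifier (Proposition~\ref{prop:counter}).

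Second, we study the objectives used to learn a weight. Small perturbations of a smooth, bounded, nonnegative weight can change every nonconstant bounded statistic of the output to first order (Theorem~\ref{thm:stationary}). In contrast, when the $\KL$ penalty is placed on paths, scalar controls stay a positive distance below the vector optimum (Theorem~\ref{thm:gap}).

These are results about expressive power in continuous time. We do not give an efficient algorithm for finding the weights.

\section{Background}

\subsection{Diffusion Models and Guidance}

Let $p$ be the data law on $\R^D$ and let $c$ be a class with $p(c)>0$. Write $p_c=p(\cdot|c)$ and $h(z)=p(c|z)$. Let $p_s(x)$ and $p_s(x|c)$ be the densities obtained by adding $\cN(0,sI)$ noise to $p$ and $p_c$, and set
\[
G(s,x)=\log p_s(x|c)-\log p_s(x).
\]
The guided sampler is
\begin{equation}\label{eq:sde}
dY^w_t=\big[\nabla\log p_{T-t}(Y^w_t|c)+w_t\nabla G(T-t,Y^w_t)\big]dt+dB_t,\qquad 0\le t<T.
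\end{equation}
The Ornstein--Uhlenbeck convention reduces to this one, with the same weights: at forward time $\tau$, multiply the state by $e^\tau$ and put $s=e^{2\tau}-1$. The law of $Y_0$ is fixed and has a finite second moment. It need not be $p_T(\cdot|c)$.

A \emph{weight} is a real progressively measurable process. It may depend on the past of the trajectory and on independent random seeds. It is \emph{admissible} if it is bounded on $[0,t]$ for each $t<T$ and
\[
\int_0^T w_t^2\,\|\nabla G(T-t,Y^w_t)\|^2dt<\infty\quad\text{almost surely}.
\]
Then $Y^w_T=\lim_{t\to T}Y^w_t$ exists (Lemma~\ref{lem:reduce}), and we write $\nu^w$ for its law. A \emph{feedback} weight has the form $w_t=w(t,Y^w_t)$. We denote by $\U_0$ the feedback weights in $C_c^\infty((0,T)\times\R^D)$.

In this normalization, Lemma 1 of \citet{azangulov} reads
\[
dG(T-t,Y_t^w)=(\tfrac12+w_t)\|\nabla G\|^2dt+\nabla G\cdot dB_t .
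\]
Since $G\le-\log p(c)$, every bounded nonnegative weight is admissible.

\subsection{Control Objectives}

For $\alpha>0$, the objective of \citet{azangulov} and its counterpart for output laws are
\[
R(w)=\E\log h(Y^w_T)-\alpha\KL\big(Y^w_{[0,T]}\,\|\,Y^0_{[0,T]}\big),
\qquad
F(\nu)=\int\log h\,d\nu-\alpha\KL(\nu\,\|\,p_c).
\]
Let $q_\beta\propto h^\beta p_c$ be the tilted distribution. Over all laws, $F$ is maximized by $q_{1/\alpha}$, with value $F^*=\alpha\log\int h^{1/\alpha}dp_c$.

\section{The Laws That Guidance Can Sample}

This section states the main theorem and explains its mechanism. Complete proofs are in Appendix~\ref{app}.

\subsection{Assumptions}

\begin{assumption}\label{a:manifold}
The set $M\subseteq\R^D$ is a connected smooth submanifold without boundary, closed as a subset, of dimension $1\le d\le D$. The law $p$ has a smooth positive density on $M$ and a finite second moment. The classifier $h$ is smooth and positive on $M$.
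\end{assumption}

Let $m$ be a nondegenerate local maximum or minimum of $\log h$ on $M$. Let $\lambda_1\le\dots\le\lambda_d$ be the absolute values of the eigenvalues of the Hessian at $m$. We call $m$ \emph{nonresonant} if the $\lambda_i$ are distinct and
\begin{equation}\label{eq:nonres}
\lambda_i\ne n_1\lambda_1+\dots+n_d\lambda_d\quad\text{for all $i$ and all integers $n_j\ge0$ with $\textstyle\sum_j n_j\ge2$.}
\end{equation}
The \emph{basin} of $m$ is the open set of points carried to $m$ by the gradient flow of $\log h$ on $M$, ascending for a maximum and descending for a minimum.

\begin{assumption}\label{a:generic}
The union $\cO$ of the basins of the nonresonant extrema is connected and has full measure in $M$.
\end{assumption}

\begin{proposition}\label{prop:generic}
If $M$ is compact, Assumption~\ref{a:generic} holds for an open dense set of $h\in C^\infty(M,(0,1))$. It also holds when $p$ and $p_c$ are nondegenerate Gaussians with covariances $\Sigma\succ\Sigma_c$, for almost every such pair of covariances.
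\end{proposition}

\subsection{Universality}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{a:manifold} and~\ref{a:generic},
\[
\{\nu^w:\ w\text{ admissible}\}=\{\text{probability laws }\nu\ll p_c\}.
\]
Moreover, for every $\nu\ll p_c$ and $\varepsilon>0$ there is $w\in\U_0$ with $\TV(\nu^w,\nu)<\varepsilon$. In both statements the weight can be chosen to vanish before any prescribed time $t_0<T$.
\end{theorem}

The inclusion from left to right is a consequence of Girsanov's theorem, and it holds for any vector drift of finite energy. Scalar and vector controls therefore reach the same laws. The theorem is also a converse to support recovery: the weak closure of the reachable set consists of all laws on $M$.

\begin{corollary}\label{cor}
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{a:manifold} and~\ref{a:generic}, for every $\beta\ge0$ some admissible weight gives $Y^w_T\sim q_\beta$ exactly.
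\item[(ii)] Let Assumption~\ref{a:manifold} hold with $M$ compact. Suppose the two scores in \eqref{eq:sde} are those of other smooth positive densities $\hat p_c,\hat p$ on $M$, whose ratio satisfies Assumption~\ref{a:generic}. Then some admissible weight makes this misspecified sampler output the true law $p_c$.
\end{enumerate}
\end{corollary}

Part (i) is the case $\nu=q_\beta$. For (ii), apply the theorem to $\hat p$, with classifier a small multiple of $\hat p_c/\hat p$.

\paragraph{Sketch of the proof.}
A large weight applied for a short time moves the sample, up or down, along a gradient line of the classifier. The difficulty is to pass from one gradient line to another.

Near a maximum, ascent has the form $\dot u_i=-\lambda_iu_i$. After ascending for time $r$, coordinate $i$ has size $e^{-\lambda_ir}$. Now switch guidance off. A Brownian displacement much larger than $e^{-\lambda_ir}$ and much smaller than $e^{-\lambda_{i-1}r}$ overwrites $u_i$, while its relative effect on $u_1,\dots,u_{i-1}$ is negligible. One-dimensional Brownian motion hits every level, so we can wait until $u_i$ takes the value we want. We do this for $i=1,\dots,d$ at increasing depths $r$, and then undo the ascent. The sample arrives at a point of the basin of our choice. Overlapping basins give access to almost all of $M$.

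Two further steps are needed. When $d<D$, the noisy classifier may have no critical point near $m$, and guidance slowly pushes the sample off $M$. At noise level $s$ this takes a flow time of order $1/s$ or more, whereas the procedure needs only $O(\log(1/s))$. Finally, to pass from approximate to exact sampling, we correct a summable sequence of small fractions of the trajectories.

\subsection{What Universality Requires}

Some hypothesis is clearly necessary. If the data are a product of independent factors in orthogonal subspaces and $h$ ignores one factor, guidance cannot change that factor. The next result shows that repeated eigenvalues can also be an obstruction.

\begin{proposition}\label{prop:counter}
Write points of $\R^5$ as $(a,b)\in\R\times\R^4$. Let $p_c=\cN(0,I)$, $p=\cN(0,\operatorname{diag}(\frac65,2,2,2,2))$ and $p(c)=\frac15$, and let $Y_0$ be a nondegenerate Gaussian. There is $c_0>0$ such that every admissible weight satisfies
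\[
\nu^w\{\|b\|>|a|^3\}\ge c_0 .
\]
\end{proposition}

Here $\log h$ is a strictly concave quadratic. Almost every small perturbation of the five variances restores universality.

Noise is needed as well. For centered Gaussians with diagonal covariances, each coordinate of the guided probability-flow ODE solves a homogeneous linear equation, so no weight can change its sign. Lastly, full universality needs negative weights. If $w\ge0$ and $Y_0\sim p_T(\cdot|c)$, then $\int h^{-1}d\nu^w\le1/p(c)$ \citep{azangulov,lijiao}.

\section{Consequences for Guidance Learning}

\subsection{No Spurious Stationary Points}

The weights constructed for Theorem~\ref{thm:main} are large. The underlying freedom is already visible to first order around ordinary weights, including constant guidance.

\begin{theorem}\label{thm:stationary}
Let Assumptions~\ref{a:manifold} and~\ref{a:generic} hold, and let $w$ be a smooth, bounded, nonnegative feedback weight. Let $\psi$ be a bounded Borel function on $M$ that is not almost everywhere constant. Then there is $v\in\U_0$ such that
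\[
\frac{d}{d\epsilon}\Big|_{\epsilon=0}\int\psi\,d\nu^{w+\epsilon v}\neq0 .
\]
\end{theorem}

For example, consider the squared maximum mean discrepancy between $\nu^w$ and a target $\nu\ll p_c$, for a bounded characteristic kernel $k$. By Girsanov's theorem and Pinsker's inequality, $\TV(\nu^{w+\epsilon v},\nu^w)=O(\epsilon)$. The derivative of the loss in direction $v$ is therefore the one above, with $\psi=2\int k(\cdot,z)(\nu^w-\nu)(dz)$. At a stationary point $\psi$ is constant almost everywhere, so the loss, which equals $\frac12\int\psi\,d(\nu^w-\nu)$, is zero. Thus such a weight is stationary only if it samples the target exactly. If $w>0$, the perturbed weights are still positive for small $\epsilon$.

\subsection{The Cost of Penalizing Paths}

Let $R_{\rm vec}$ be the supremum of $R$ when $w\nabla G$ is replaced by an arbitrary vector drift.

\begin{theorem}\label{thm:gap}
Let Assumptions~\ref{a:manifold} and~\ref{a:generic} hold with $d\ge2$, and let $Y_0\sim p_T(\cdot|c)$. For every $\alpha>0$,
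\[
\sup_w R(w)\;<\;R_{\rm vec}\;\le\;F^*\;=\;\max_wF(\nu^w),
\]
where $w$ ranges over admissible weights.
\end{theorem}

Scalar guidance thus attains the best possible balance between confidence and fidelity of the samples. The restriction to a scalar becomes costly when the penalty also charges for the route that a sample takes.

\section{Limitations and Future Work}

We prove no bound on the size of the weights or on the number of discretization steps needed to realize them. The construction magnifies very small displacements, so it would be numerically delicate. It is open how the approximation error decays under a constraint $|w|\le C$, and which tilted distributions can be reached with $w\ge0$.

Assumption~\ref{a:manifold} excludes finite data sets and classes with disjoint supports, although $h$ may be arbitrarily close to $0$ or $1$. Corollary~\ref{cor}(ii) covers errors in the densities on $M$, but not arbitrary score errors. Condition \eqref{eq:nonres} enters only through the normal form, and we do not know whether distinct eigenvalues alone suffice.

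\section{Conclusion}

For a generic classifier on a data manifold, an adaptive guidance weight can produce every output law that a vector drift of finite energy can produce. The missing directions are supplied by the noise of the sampler. In this setting, the failure of standard guidance to sample the tilted distribution is a limitation of the choice of weight, since the direction $\nabla G$ is already sufficient.

\appendix
\section{Proofs}\label{app}

We write $y=(s,x)$ for a space-time point, where $s=T-t$ is the remaining noise variance. Assumption~\ref{a:manifold} is in force throughout. Constants $C$ may depend on the data and on $T$.

\subsection{Preliminaries}

Define the posterior $\mu_{s,x}(dz)\propto e^{-\|x-z\|^2/2s}p_c(dz)$. Started from $(s,x)$, the unguided process is a Brownian bridge of duration $s$ from $x$ to a point drawn from $\mu_{s,x}$. By Jensen's inequality,
\begin{equation}\label{eq:moment}
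\int\|x-z\|^2\mu_{s,x}(dz)\le-2s\log\int e^{-\|x-z\|^2/2s}p_c(dz)\le C(1+\|x\|^2).
\end{equation}
The same bound holds with any other law in place of $p_c$. By Tweedie's formula, both scores, and hence $\nabla G$, are bounded by $C(1+\|x\|)/s$. They are also smooth. So, for weights bounded on compact subintervals of $[0,T)$, the solution of \eqref{eq:sde} does not explode and has locally bounded second moments. Its marginals at positive times are equivalent to Lebesgue measure.

Call a weight \emph{elementary} if it is bounded and vanishes after some deterministic time $t_1<T$.

\begin{lemma}\label{lem:reduce}
Start \eqref{eq:sde} at any time $t_0<T$, from any law with a finite second moment.
\begin{enumerate}
\item[(i)] If $w$ is admissible, then $Y^w_T$ exists and $\nu^w\ll p_c$.
\item[(ii)] If $w$ is elementary, there are $w_n\in\U_0$, supported in $(t_0,T)\times\R^D$, with $\TV(\nu^{w_n},\nu^w)\to0$.
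\end{enumerate}
\end{lemma}

\begin{proof}
(i) The claim holds for $w=0$ by the bridge representation. Switch $w$ off when $\int w^2\|\nabla G\|^2dt$ reaches $n$. By Girsanov's theorem, the resulting path law is absolutely continuous with respect to the unguided one. The resulting process equals $Y^w$ on an event whose probability tends to one as $n\to\infty$.

(ii) We use Markovian projection \citep[Corollary 3.7]{bs}, which goes back to \citet{gyongy}. It states that if $dY_t=b_t\,dt+dB_t$ with $\E\int\|b_t\|dt<\infty$, then the SDE with drift $\E[b_t|Y_t=x]$ has a weak solution with the same one-time marginals. On $[t_0,t_1]$ that SDE is \eqref{eq:sde} with the bounded Borel feedback $\hat w(t,x)=\E[w_t|Y^w_t=x]$. Its solution is unique in law by Girsanov's theorem, so $\nu^{\hat w}=\nu^w$.

Choose uniformly bounded $w_n\in C_c^\infty((t_0,t_1)\times\R^D)$ converging to $\hat w$ almost everywhere. By dominated convergence,
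\[
\KL(\nu^{\hat w}\|\nu^{w_n})\le\tfrac12\E\int_{t_0}^{t_1}(\hat w-w_n)^2(t,Y^{\hat w}_t)\,\|\nabla G(T-t,Y_t^{\hat w})\|^2dt\to0.\qedhere
\]
\end{proof}

There is an open neighborhood $N$ of $M$ on which the nearest-point projection $\pi$ is smooth and
\begin{equation}\label{eq:tube}
\|x-z\|^2-\|x-\pi x\|^2\ge\tfrac12\|z-\pi x\|^2\qquad(x\in N,\ z\in M).
\end{equation}
Indeed, the left side equals $\|z-\pi x\|^2-2\langle x-\pi x,z-\pi x\rangle$. The component of $z-z_0$ normal to $M$ at $z_0$ is at most $C\|z-z_0\|^2$, with $C$ locally bounded in $z_0$.

A sequence $y_n=(s_n,x_n)$ with $s_n>0$ is \emph{centered at} $z\in M$ if $y_n\to(0,z)$ and $\|\pi x_n-z\|=O(\sqrt{s_n})$.

\begin{lemma}\label{lem:laplace}
\begin{enumerate}
\item[(i)] If $\phi$ is smooth and $p_c$-integrable on $M$, then $\mu_{s,x}(\phi)$ extends smoothly to $[0,T)\times N$, with value $\phi(\pi x)$ at $s=0$. In particular $G=-\log\mu_{s,x}(p(c)/h)$ extends smoothly, and $G(0,x)=\log h(\pi x)-\log p(c)$.
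\item[(ii)] If $y_n\to(0,z)$ with $z\in M$, then $\mu_{y_n}\to\delta_z$ weakly. If $y_n$ is centered at a Lebesgue point $z$ of a bounded function $\psi$, then $\mu_{y_n}(\psi)\to\psi(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\mu_{s,x}(\phi)=I_\phi/I_1$, where
\[
I_\phi(s,x)=(2\pi s)^{-d/2}\int e^{-(\|x-z\|^2-\|x-\pi x\|^2)/2s}\phi(z)\,p_c(dz).
\]
Work locally in $x$, and split the integral with a smooth cutoff around $\pi x$. By \eqref{eq:tube}, the outer part and all its derivatives tend to zero as $s\to0$. In the inner part, the Morse lemma with parameter $x$ turns the exponent into $-\|\zeta\|^2/2s$ with $\zeta\in\R^d$. This part is then the heat semigroup at time $s$, applied to a smooth compactly supported function of $\zeta$ and evaluated at $0$. It is smooth up to $s=0$, and $I_\phi(0,x)=\phi(\pi x)I_1(0,x)$ with $I_1(0,x)>0$. This proves (i).

By \eqref{eq:tube} and the positivity of $I_1$,
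\[
\mu_{y_n}(dz')\le Cs_n^{-d/2}e^{-\|z'-\pi x_n\|^2/4s_n}p_c(dz'),
\]
which gives weak convergence. For a centered sequence the right side is at most $Cs_n^{-d/2}e^{-\|z'-z\|^2/8s_n}p_c(dz')$. At a Lebesgue point, the integral of $|\psi-\psi(z)|$ against this measure tends to zero.
\end{proof}

\subsection{Coordinates Near an Extremum}

Extend $G$ smoothly to a neighborhood of $\{0\}\times N$ in $\R\times\R^D$. Let $\Phi^r$ be the flow of the field
\[
\cX(s,x)=(0,\nabla_xG(s,x)).
\]
It preserves $s$. For $s>0$ it is complete, by linear growth. On $\{0\}\times M$ it is the gradient flow of $\log h$.

Fix a nonresonant maximum $m$. For a minimum, replace $\cX$ by $-\cX$ in everything that follows. In chart coordinates, $|\cdot|$ is the maximum norm.

\begin{lemma}\label{lem:chart}
Near $(0,m)$ there is a $C^3$ chart $(\kappa,u)\in\R^{D-d+1}\times\R^d$, centered at $(0,m)$ and defined on a neighborhood of a box $|\kappa|,|u|\le3\rho$, in which $\cX$ reads
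\begin{equation}\label{eq:normal}
\dot\kappa=\sigma(\kappa)f(\kappa),\qquad\dot u_i=-\lambda_i(\kappa)u_i .
\end{equation}
Here $\sigma(\kappa):=s(\kappa,0)$ is conserved, and $f$ and the $\lambda_i$ are Lipschitz. Moreover:
\begin{enumerate}
\item[(a)] With $\lambda_0:=0$, there are $\gamma,\Lambda>0$ such that $\lambda_i(\kappa)-\lambda_{i-1}(\kappa)\ge\gamma$ and $\lambda_d(\kappa)\le\Lambda$.
\item[(b)] Each $\|\nabla_xu_i\|$ is bounded below, and $\{\kappa=0\}$ is a neighborhood of $(0,m)$ in $\{0\}\times M$.
\item[(c)] $|s(\kappa,u)-\sigma(\kappa)|\le C\sigma(\kappa)^2$ for $|\kappa|\le\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:laplace}, $\nabla_x^2G(0,m)$ is the Hessian of $\log h$ on the tangent space and zero on the normal space. So the linearization of $\cX$ has eigenvalues $-\lambda_1,\dots,-\lambda_d$, together with $0$ of multiplicity $D-d+1$.

We use the following case of the theorem of \citet{takens}. Suppose a $C^\infty$ vector field has an equilibrium whose eigenvalues off the imaginary axis are $-\lambda_1,\dots,-\lambda_d<0$, and that these satisfy \eqref{eq:nonres}. Then, for every finite $k$, there are local $C^k$ coordinates in which
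\[
\dot\kappa=f_0(\kappa),\qquad\dot u=A(\kappa)u,
\]
where $A(0)$ has eigenvalues $-\lambda_i$ and $Df_0(0)$ has the remaining ones. Take $k$ large and make $A(0)$ diagonal.

\emph{Diagonalization.} Fix $i$. For row vectors $\xi$ with $\xi_i=1$, consider
\[
\dot\kappa=f_0(\kappa),\qquad\dot\xi=-\xi A(\kappa)+(\xi A(\kappa)e_i)\,\xi .
\]
At the equilibrium $(0,e_i^\top)$, the eigenvalues in the $\xi$ directions are $\lambda_j-\lambda_i\ne0$. The center manifold theorem gives a locally invariant $C^3$ graph $\xi=\xi^i(\kappa)$. Along orbits, $\frac{d}{dr}(\xi^iu)=(\xi^iAe_i)\,\xi^iu$. Take $\xi^i(\kappa)u$ as the new coordinate $u_i$, and put $\lambda_i(\kappa)=-\xi^i(\kappa)A(\kappa)e_i$. Property (a) holds for small $\rho$.

\emph{The slow variable.} The set $\{u=0\}$ is invariant and $s$ is conserved, so $\sigma$ is conserved. Orbits in $\{\kappa=0\}$ converge to the origin, so $s(0,u)=0$. Hence $d\sigma=ds\ne0$ at the origin. In particular $du_i$ is not a multiple of $ds$ there, which gives $\nabla_xu_i\ne0$.

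The points $(0,x)$ with $\pi x=m$ are zeros of $\cX$, so they lie in $\{u=0,\sigma=0\}$. Both sets are manifolds of dimension $D-d$, so they agree near the origin. Thus $f_0$ vanishes on $\{\sigma=0\}$, and Hadamard's lemma gives $f_0=\sigma f$ with $f$ Lipschitz.

The orbit of a point of $\{0\}\times M$ near $(0,m)$ stays in the chart and converges to the origin. It therefore has $\sigma=0$, so $\kappa$ is constant along it, so $\kappa=0$. Comparing dimensions and shrinking $\rho$ proves (b).

Finally, a forward orbit starting with $|\kappa|\le\rho$ stays in the box up to time $r=1/(C|\sigma|)$, and forever if $\sigma=0$. By conservation of $s$ and $\sigma$,
\[
|s(\kappa,u)-\sigma(\kappa)|=|s(\kappa(r),u(r))-s(\kappa(r),0)|\le Ce^{-\gamma r}.
\]
This proves (c).
\end{proof}

\begin{lemma}\label{lem:fiber}
Let $z,z'$ lie in the basin of $m$, and let $y_n\to(0,z)$ with $s(y_n)>0$. There are $L\ge0$, a sequence $y_n'=(s_n',x_n')\to(0,z')$ and a sequence $\kappa_n\to0$ such that, for large $n$,
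\[
\Phi^L(y_n)=(\kappa_n,u_n),\qquad\Phi^L(y_n')=(\kappa_n,u_n'),\qquad|u_n|,|u_n'|\le\rho .
\]
Moreover $\pi x_n'=z'$ and $s(y_n)\sim s_n'\sim\sigma(\kappa_n)$.
\end{lemma}

\begin{proof}
Choose $L$ so that $\Phi^L$ sends $(0,z)$ and $(0,z')$ into $\{\kappa=0,\ |u|<\rho\}$. This defines $(\kappa_n,u_n)$. Consider the map that sends $(\kappa,u)$ to the projection $\pi$ of the spatial part of $\Phi^{-L}(\kappa,u)$. For $\kappa=0$ it is a local diffeomorphism in $u$ that takes the value $z'$. The implicit function theorem gives $u_n'$. The last claim follows from Lemma~\ref{lem:chart}(c).
\end{proof}

\subsection{Steering with the Noise}

Fix a Borel function $\psi:M\to[0,1]$. For a smooth, bounded, admissible feedback $w$, let $J^w(y)$ be the mean of $\psi(Y^w_T)$ when the process starts from $y$. By interior parabolic regularity, $J^w$ is smooth for $0<s<T$ and solves the backward Kolmogorov equation. Note that $J^0(y)=\mu_y(\psi)$. Define
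\[
V=\sup_{w\in\U_0}J^w .
\]
This function is lower semicontinuous and takes values in $[0,1]$. Part (i) of the next lemma is the easy half of weak dynamic programming \citep{bt}.

\begin{lemma}\label{lem:dpp}
\begin{enumerate}
\item[(i)] Fix a starting time and a starting law with a finite second moment. For every elementary $w$ and every stopping time $\tau\le t_1<T$,
\[
\E V(T-\tau,Y^w_\tau)\le\sup_{w'\text{ elementary}}\int\psi\,d\nu^{w'} .
\]
For a deterministic starting point $y$, the right side equals $V(y)$.
\item[(ii)] $V(\Phi^ry)=V(y)$ for all $r\in\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By the Lindel\"of property, $V=\sup_jJ^{w_j}$ for some sequence $w_j\in\U_0$. Follow $w$ until $\tau$. Then switch to whichever of $w_1,\dots,w_n$ has the largest $J^{w_j}$ at the current point. This weight is elementary, and its value is $\E\max_{j\le n}J^{w_j}(T-\tau,Y_\tau^w)$. Let $n\to\infty$. The last claim is Lemma~\ref{lem:reduce}(ii).

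(ii) Starting from $y$, use the constant weight $r/\eta$ for time $\eta$. After rescaling this interval to $[0,1]$, the score is multiplied by $\eta$ and the noise by $\sqrt\eta$. So the endpoint converges in probability to $\Phi^ry$ as $\eta\to0$. Part (i), lower semicontinuity and Fatou's lemma give $V(y)\ge V(\Phi^ry)$. Starting from $\Phi^ry$ and using $-r$ gives the reverse inequality.
\end{proof}

The next lemma says that waiting can set one coordinate exactly.

\begin{lemma}\label{lem:wait}
Let $y_n$ lie in $\{|\kappa|\le\rho,\ |u|\le2\rho\}$, with $0<s_n=s(y_n)\to0$. Let $a_n\in\R$ and $\ell_n>0$ satisfy $|u_i(y_n)-a_n|=o(\ell_n)$ and $\ell_n=o(s_n)$. Then, for large $n$, there are points $\tilde y_n$ with
\[
u_i(\tilde y_n)=a_n,\qquad|\tilde y_n-y_n|\le\ell_n,\qquad V(y_n)\ge V(\tilde y_n)-o(1).
\]
\end{lemma}

\begin{proof}
Choose $\delta_n>0$ with $|u_i(y_n)-a_n|=o(\delta_n)$ and $\delta_n=o(\ell_n)$. Run the unguided process from $y_n$ for time $\delta_n^2$, stopping it if it leaves the chart ball of radius $\ell_n$ around $y_n$. In this ball $s\ge s_n/2$. By It\^o's formula, the chart coordinates have bounded diffusion coefficients and drift $O(1/s_n)$. The accumulated drift is $O(\delta_n^2/s_n)=o(\delta_n)$. So the process leaves the ball with probability $o(1)$.

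The martingale part of $u_i$ is a time-changed Brownian motion. If the process stays in the ball, its clock reaches $\delta_n^2/C$, by Lemma~\ref{lem:chart}(b). With probability $1-o(1)$, a Brownian motion run for that long crosses any two prescribed levels $\pm o(\delta_n)$. Hence $u_i$ hits $a_n$ inside the ball with probability $1-o(1)$.

Stop also at this hitting time. Lemma~\ref{lem:dpp}(i) gives
\[
V(y_n)\ge(1-o(1))\inf\{V(y):u_i(y)=a_n,\ |y-y_n|\le\ell_n\}.
\]
Choose $\tilde y_n$ with value within $1/n$ of the infimum.
\end{proof}

We now set all $d$ coordinates. This is the central step.

\begin{lemma}\label{lem:steer}
Let $\kappa_n\to0$ with $\sigma_n=\sigma(\kappa_n)>0$, and let $|u_n|,|u_n'|\le\rho$. There are points $\tilde y_n=(\kappa_n,u_n')+o(\sigma_n)$ such that $V(\kappa_n,u_n)\ge V(\tilde y_n)-o(1)$.
\end{lemma}

\begin{proof}
We drop the index $n$, so $\sigma=\sigma_n\to0$. Let $\kappa^*(r)$ solve the first equation of \eqref{eq:normal} from $\kappa_n$, and put
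\[
\Theta_i(r)=\exp\Big(-\int_0^r\lambda_i(\kappa^*(r'))\,dr'\Big),\qquad\Theta_0=1 .
\]
The orbit of the target $(\kappa_n,u')$ has $i$th coordinate $\Theta_i(r)u_i'$. By Lemma~\ref{lem:chart}(a),
\begin{equation}\label{eq:theta}
e^{-\Lambda r}\le\Theta_i(r)\le e^{-\gamma r}\Theta_{i-1}(r).
\end{equation}
Define increasing depths $r_i$ and radii $\ell_i$ by
\[
r_0=0,\qquad\gamma r_i=\Lambda r_{i-1}+3\log(1/\sigma),\qquad\ell_i=\sigma^2\Theta_{i-1}(r_i).
\]
Then $r_d=O(\log(1/\sigma))$ and $\ell_i\le\sigma^2$.

Starting from $(\kappa_n,u)$, perform the following two moves for $i=1,\dots,d$:
\begin{enumerate}
\item[1.] Follow the flow from depth $r_{i-1}$ to depth $r_i$.
\item[2.] Apply Lemma~\ref{lem:wait} to coordinate $i$, with level $\Theta_i(r_i)u_i'$ and radius $\ell_i$.
\end{enumerate}
Finally, follow the flow backward from depth $r_d$ to depth $0$, and call the endpoint $\tilde y$. Flows preserve $V$, and each of the $d$ waits raises it by at most $o(1)$. It remains to check that Lemma~\ref{lem:wait} applies and to locate $\tilde y$. The estimates below hold inductively, for the moves already made.

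\emph{The slow variable.} Let $\kappa(r)$ be its actual value at depth $r$. Each wait moves it by at most $\sigma^2$, and flows conserve $\sigma(\kappa)$. So $\sigma(\kappa(r))=\sigma+O(\sigma^2)$. Between waits, \eqref{eq:normal} gives
\[
|\dot\kappa-\dot\kappa^*|\le C\sigma^2+C\sigma|\kappa-\kappa^*|.
\]
Since $\sigma r_d\to0$, Gr\"onwall's inequality gives $|\kappa(r)-\kappa^*(r)|\le C\sigma^2r_d$, on the way in and on the way back. Consequently every flow segment multiplies each ratio $u_j/\Theta_j$ by
\begin{equation}\label{eq:factor}
1+O(\sigma^2r_d^2).
\end{equation}
Also $\kappa(r)\to0$ uniformly, and $s\sim\sigma$ by Lemma~\ref{lem:chart}(c). On the way in, $|u|\le\rho+d\sigma^2\le2\rho$.

\emph{The waits are allowed.} Just before wait $i$, \eqref{eq:theta} and \eqref{eq:factor} give
\[
|u_i-\Theta_i(r_i)u_i'|\le C\,\frac{\Theta_i(r_i)}{\Theta_i(r_{i-1})}\le Ce^{\Lambda r_{i-1}-\gamma r_i}\,\Theta_{i-1}(r_i)=C\sigma\ell_i .
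\]
This is $o(\ell_i)$, and $\ell_i\le\sigma^2=o(s)$.

\emph{The endpoint.} Just after wait $j$, the ratio $u_j/\Theta_j$ equals $u_j'$. A later wait $i>j$ changes it by at most
\[
\ell_i/\Theta_j(r_i)=\sigma^2\,\Theta_{i-1}(r_i)/\Theta_j(r_i)\le\sigma^2 .
\]
Flow segments multiply it by \eqref{eq:factor}. So $u_j/\Theta_j=u_j'+O(\sigma^2r_d^2)$ for every $j$ throughout the backward flow, which therefore stays in the chart. Since $\Theta_j(0)=1$, we get $\tilde y=(\kappa_n,u')+O(\sigma^2r_d^2)$, and $\sigma^2r_d^2=o(\sigma)$.
\end{proof}

\begin{lemma}\label{lem:value}
Under Assumption~\ref{a:generic}, every $z\in\cO$ satisfies
\[
\underline V(z):=\liminf_{y\to(0,z),\ s>0}V(y)\ \ge\ \esssup_M\psi .
\]
\end{lemma}

\begin{proof}
Let $z,z'$ lie in the basin of one nonresonant extremum. Choose $y_n\to(0,z)$ with $V(y_n)\to\underline V(z)$. Apply Lemma~\ref{lem:fiber}, and then Lemma~\ref{lem:steer}. The points $y_n''=\Phi^{-L}(\tilde y_n)$ are within $o(s_n')$ of $y_n'$, so they are centered at $z'$. By flow invariance,
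\[
\underline V(z)\ge\limsup_nV(y_n'')\ge\underline V(z').
\]
By symmetry, $\underline V$ is constant on each basin. The basins are open and $\cO$ is connected, so $\underline V$ is constant on $\cO$.

If $z'$ is a Lebesgue point of $\psi$, then $V(y_n'')\ge\mu_{y_n''}(\psi)\to\psi(z')$ by Lemma~\ref{lem:laplace}(ii). The constant is therefore at least $\psi(z')$ for almost every $z'\in\cO$, and $\cO$ has full measure.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Lemma~\ref{lem:reduce}(i) gives one inclusion. Fix $\nu\ll p_c$. We use no guidance before time $t_0$.

\paragraph{Step 1: approximation.}
Start at any time before $T$, from any law with a finite second moment. The densities of outputs of elementary weights form a convex subset of $L^1(p_c)$, since a seed can choose between two weights. Suppose that the density of $\nu$ is not in its closure. The Hahn--Banach theorem, followed by an affine rescaling, gives a Borel function $\psi:M\to[0,1]$ with
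\[
\sup_{w\text{ elementary}}\int\psi\,d\nu^w<\int\psi\,d\nu\le\esssup\psi .
\]
By Lemma~\ref{lem:dpp}(i), the left side is at least $\E V(T-t,Y^0_t)$ for all $t$ close to $T$. Almost surely $Y^0_t\to Y^0_T\in\cO$. By Lemma~\ref{lem:value} and Fatou's lemma, the left side is then at least $\esssup\psi$, a contradiction.

Together with Lemma~\ref{lem:reduce}(ii), this proves the approximation statement, from every starting time and every such starting law.

\paragraph{Step 2: exact sampling.}
We construct elementary weights $w^k$ with $\varepsilon_k:=\TV(\nu^{w^k},\nu)\le2^{-k}$. Step 1 gives $w^1$. Suppose $w^k$ is given, and write $Y=Y^{w^k}$ and $\nu_k=\nu^{w^k}$. If $\varepsilon_k=0$ we are done. Otherwise put
\[
\chi=\frac{d(\nu_k-\nu)_+}{d\nu_k}\in[0,1],\qquad\text{so that}\qquad\int\chi\,d\nu_k=\varepsilon_k,\quad(1-\chi)\nu_k=\nu_k\wedge\nu .
\]
Once $w^k$ has been switched off, $\chi_t:=\mu_{T-t,Y_t}(\chi)$ is the conditional expectation of $\chi(Y_T)$ given the past. By martingale convergence, there is a time $t_k>\max(t_{k-1},T-2^{-k})$ after which $w^k$ vanishes and such that
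\[
\E|\chi_{t_k}-\chi(Y_T)|\le2^{-k-2}.
\]
Using a fresh seed, flag the trajectory at time $t_k$ with probability $\chi_{t_k}$. This event $A_k$ has probability $\varepsilon_k$.

Apply Step 1 at time $t_k$ to the law of $Y_{t_k}$ given $A_k$. It gives $v_k\in\U_0$ whose output is within $2^{-k-2}$ of $(\nu-\nu_k)_+/\varepsilon_k$. Let $w^{k+1}$ equal $w^k$ until $t_k$. After $t_k$, let it be the feedback $v_k$ on $A_k$ and zero elsewhere.

For a Borel set $S$, the unflagged trajectories contribute $\E[(1-\chi_{t_k})\mathbf 1_S(Y_T)]$ to $\nu_{k+1}(S)$. This is within $2^{-k-2}$ of $(\nu_k\wedge\nu)(S)$. The flagged trajectories contribute an amount within $2^{-k-2}$ of $(\nu-\nu_k)_+(S)$. These two measures sum to $\nu$, so $\varepsilon_{k+1}\le2^{-k-1}$.

Let $w$ agree with $w^k$ on $[0,t_k]$ for every $k$. Outside $\bigcup_{j\ge k}A_j$, an event of probability at most $2^{1-k}$, we have $w=w^k$ and $Y^w=Y^{w^k}$ at all times. So $w$ almost surely vanishes near $T$ and is admissible. Also $\TV(\nu^w,\nu)\le2^{1-k}+2^{-k}$ for every $k$, which gives $\nu^w=\nu$. \qed

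\subsection{Proof of Theorem~\ref{thm:stationary}}

Rescale $\psi$ to take values in $[0,1]$. For $v\in\U_0$, It\^o's formula for $J^w$ along $Y^{w+\epsilon v}$ gives
\[
\int\psi\,d(\nu^{w+\epsilon v}-\nu^w)=\epsilon\,\E\int_0^Tv(t,Y_t^{w+\epsilon v})\,(\nabla G\cdot\nabla J^w)(T-t,Y_t^{w+\epsilon v})\,dt .
\]
The integrand is continuous and compactly supported. So the derivative at $\epsilon=0$ exists and equals the same expectation along $Y^w$. Suppose it vanishes for every $v$. The marginals of $Y^w$ have full support, so $\nabla G\cdot\nabla J^w\equiv0$. Thus $J^w$ is invariant under $\Phi$.

We claim that
\begin{equation}\label{eq:close}
J^w(y_n)-J^0(y_n)\to0\qquad\text{whenever }y_n\to(0,z),\ z\in M .
\end{equation}
By Lemma~\ref{lem:laplace}(i), $\nabla G$ is bounded on a small ball around $z$ for small $s$. By the bridge representation and Lemma~\ref{lem:laplace}(ii), the unguided path from $y_n$ stays in this ball with probability $1-o(1)$. If $w$ is switched off on leaving the ball, the guided path law is within $O(s_n)$ of the unguided one in $\KL$. By Pinsker's inequality the two are close in total variation, and the switch occurs with probability $o(1)$. This proves \eqref{eq:close}.

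Let $z,z'$ be Lebesgue points of $\psi$ in the basin of a nonresonant extremum $m$. Apply Lemma~\ref{lem:fiber} with $y_n=(1/n,z)$, and put $\sigma_n=\sigma(\kappa_n)$. By \eqref{eq:close} and Lemma~\ref{lem:laplace}(ii),
\[
J^w(y_n)\to\psi(z),\qquad J^w(y_n')\to\psi(z').
\]
Flow both points for time $L+(3/\gamma)\log(1/\sigma_n)$. By \eqref{eq:normal}, their images tend to $(0,m)$ and are within $O(\sigma_n^3)$ of each other. Both have $s\sim\sigma_n$. Differentiating $J^0(s,x)=\mu_{s,x}(\psi)$ and using \eqref{eq:moment} shows that its gradient in $(s,x)$ is $O(s^{-2})$ near $(0,m)$. So the values of $J^0$ at the two images differ by $O(\sigma_n)$. By \eqref{eq:close} and invariance, $J^w(y_n)-J^w(y_n')\to0$.

Hence $\psi$ is almost everywhere constant on each basin. By Assumption~\ref{a:generic} it is almost everywhere constant on $M$, a contradiction. \qed

\subsection{Proof of Theorem~\ref{thm:gap}}

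The final equality follows from Corollary~\ref{cor}(i). Let $P^w$ be the path law, and put $K(s,x)=\mu_{s,x}(h^{1/\alpha})$. Define $Q$ by
\[
\frac{dQ}{dP^0}=\frac{h(Y_T)^{1/\alpha}}{K(T,Y_0)} .
\]
This is the Doob transform of $P^0$: it has the same initial law and the additional drift $\nabla\log K$. For every scalar or vector control with path law $P$,
\[
R=\alpha\,\E\log K(T,Y_0)-\alpha\KL(P\|Q).
\]
The first term is finite, because $\nabla\log K(T,\cdot)$ has linear growth. So $R_{\rm vec}=\alpha\E\log K(T,Y_0)$, and $R_{\rm vec}\le F^*$ by Jensen's inequality.

Suppose that $\sup_wR(w)=R_{\rm vec}$. Then $\KL(P^{w_n}\|Q)\to0$ for some admissible weights $w_n$. Let $\Gamma(s,x)$ be the distance from $\nabla\log K$ to the line $\R\nabla G$. In the filtration of the path, the additional drift of $P^{w_n}$ is still a multiple of $\nabla G$. Girsanov's theorem therefore gives
\[
\tfrac12\E\int_0^T\Gamma(T-t,Y_t^{w_n})^2dt\le\KL(P^{w_n}\|Q)\to0 .
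\]
Since $P^{w_n}\to Q$ in total variation, the bounded functional $\min(1,\int_0^T\Gamma^2dt)$ has mean zero under $Q$. The marginals of $Q$ have positive densities. By continuity, $\nabla K$ is parallel to $\nabla G$ wherever $\nabla G\ne0$.

Put $H=e^{-G}$. Both $H$ and $K$ are solutions of the heat equation divided by $p_s(x|c)$. So both solve
\begin{equation}\label{eq:harm}
\partial_s\phi=\tfrac12\Delta\phi+\nabla\log p_s(\cdot|c)\cdot\nabla\phi .
\end{equation}
Both are smooth up to $s=0$, by Lemma~\ref{lem:laplace}. Let $z\in M$ be a noncritical point of $h$. Near $(0,z)$, complete $(s,H)$ to a coordinate system. Parallel gradients give $K=\Psi(s,H)$, where $\Psi$ is smooth and $\Psi(0,H)=(p(c)/H)^{1/\alpha}$. Substituting into \eqref{eq:harm} yields
\[
\partial_s\Psi=\tfrac12\,\partial_H^2\Psi\;\|\nabla H\|^2 .
\]
Let $s\to0$ and use $\partial_H^2\Psi(0,\cdot)>0$. It follows that $\|\nabla_M\log h\|$ is locally constant on the level sets of $h$, away from critical points.

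Near a nonresonant extremum $m$, the level sets are $(d-1)$-spheres. They are connected, since $d\ge2$. So the ratio
\[
\frac{\|\nabla_M\log h\|^2}{|\log h-\log h(m)|}
\]
is constant on each of them. But this ratio tends to $2\lambda_i$ as $m$ is approached along the $i$th eigendirection. This contradicts $\lambda_1\ne\lambda_2$. \qed

\subsection{Proofs of Propositions~\ref{prop:generic} and~\ref{prop:counter}}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
A function is Morse--Smale if its critical points are nondegenerate and the stable and unstable manifolds of its gradient flow meet transversally. On a compact Riemannian manifold such functions are dense in $C^\infty(M)$, by the Kupka--Smale theorem \citep[Chapter 6]{bh}, and they form an open set \citep{palis}.

Nonresonance of all extrema is also open and dense among Morse functions. There are finitely many extrema, only finitely many of the relations in \eqref{eq:nonres} can hold near a given positive spectrum, and the Hessians can be perturbed freely.

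Let $\log h$ have both properties. Every orbit joins two critical points. So $M\setminus\cO$ is a finite union of sets $W^u(a)\cap W^s(b)$, where $a$ and $b$ have Morse indices in $\{1,\dots,d-1\}$. By transversality each of these sets is a manifold of dimension at most $d-2$. A closed set of this form is null and does not disconnect $M$.

In the Gaussian case, $\log h$ is a concave quadratic with Hessian $\Sigma^{-1}-\Sigma_c^{-1}$. The basin of its maximum is $\R^D$, and nonresonance fails only on a null set of covariances.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
With $s=T-t$, the conditional score is $-(a,b)/(1+s)$, and
\[
\nabla G=-\frac{(a,\ \theta b)}{(1+s)(6+5s)},\qquad\theta=\frac{6+5s}{2+s}\in[3,5],\qquad\dot\theta:=\frac{d\theta}{dt}=-\frac4{(2+s)^2}.
\]
The function $U=|a|^\theta/\|b\|$ satisfies $\nabla G\cdot\nabla U=0$. The process almost surely avoids $b=0$, by absolute continuity with respect to Brownian motion. So, for every weight, the drift $\mathsf m$ of $U$ is
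\begin{align*}
\mathsf m&=U\Big[\dot\theta\log|a|-\frac{\theta-1}{1+s}+\frac{\theta(\theta-1)}{2a^2}-\frac1{2\|b\|^2}\Big]\\
&\le U\Big[\dot\theta\log|a|+\frac{10}{a^2}-\frac1{2\|b\|^2}\Big].
\end{align*}

We claim that $\mathsf m\le55$ on $\{U\le1\}$. For $|a|\ge1$ the bound above is at most $10$. For $|a|\le1$ we have $\dot\theta\log|a|\le a^{-2}$. So $\mathsf m>0$ forces $|a|\le5\|b\|$, and then $\mathsf m\le11U/a^2\le55|a|^{\theta-3}\le55$. Moreover, $\dot\theta\le-4/(2+T)^2$, so there is $A\ge1$ with $\mathsf m\le0$ whenever $|a|\ge A$.

By the It\^o--Tanaka formula, $W=(1-U)_+^2$ has drift
\[
\mathbf 1_{\{U<1\}}\big[-2(1-U)\mathsf m+\|\nabla U\|^2\big].
\]
We bound it in three cases.
\begin{itemize}
\item If $|a|\ge A$, it is nonnegative.
\item If $U\le\frac12$, it is at least $-110(1-U)\ge-220W$.
\item If $|a|\le A$ and $\frac12\le U<1$, then $\|\nabla U\|\ge\theta U/|a|\ge1/A$. The drift is at least $-110(1-U)+A^{-2}\ge-(55A)^2W$.
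\end{itemize}
Thus $e^{Ct}W_t$ is a bounded submartingale, with $C=(55A)^2$ independent of the weight. At time $T$ we have $\theta=3$, so
\[
\nu^w\{\|b\|>|a|^3\}\ge\E W_T\ge e^{-CT}\,\E W_0>0 .\qedhere
\]
\end{proof}

\end{document}
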